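# Tight Bounds on Decomposable Encodings of Hole Sets for k-Cycle Elimination

Claude

*Autonomous unpublished manuscript*

The labeling algorithm of Irnich and Villeneuve for resource-constrained shortest paths with $k$-cycle elimination decides dominance by intersecting hole sets. It stores an intersection as a list of up to $(k-1)!^2$ set forms. We determine how far this bound can be improved by decomposable encodings, a class that includes lists, tries, read-once decision diagrams, and decomposable AND/OR circuits. For labels on $n\ge 3k$ nodes, the optimal worst-case size is $\min\{n,k^2/\log k\}^k$, up to a factor $2^{O(k)}$. On large networks, a factor $\Theta(\log k)^k$ can therefore be saved, and no more. The upper bound is attained by a new encoding based on threshold forms. The lower bound uses no complexity assumption. We also show that the number of useful paths is not controlled by the size of the Pareto sets. For every $k\ge3$ it can be exponential when all Pareto sets are singletons. For $k=2$ it is polynomial in their total size, the number of nodes, and the maximum number of arcs in a feasible path.

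*Key words:* shortest paths; cycle elimination; dominance; decision diagrams; lower bounds

## 1. Introduction

The shortest-path problem with resource constraints and $k$-cycle elimination (SPPRC-$k$-cyc) is a pricing relaxation for vehicle routing in which cycles of at most $k$ arcs are forbidden. Irnich and Villeneuve (2006) solve it by labeling. They discard a label when each of its extensions is open to some label with no larger resource consumption. To test this, they maintain the *running-hole set*, which consists of the extensions closed to all dominating labels seen so far.

Their Theorem 1 shows that this set is a union of at most $(k-1)!^2$ *set forms*, that is, vectors of nodes and wildcards. The bound is attained by $k-1$ labels with disjoint predecessors. That example, however, has a decision diagram with $O(k2^k)$ states, since it suffices to remember which labels have already been blocked. One might therefore hope that a better data structure removes the factorial growth, or at least the square.

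We prove that no decomposable encoding removes either. We also show that set forms are not optimal. When the number of nodes is unrestricted, the optimal worst-case size is
$$\frac{(k-1)!^2}{\Theta(\log k)^k}.$$
The two factorials count the choice of the nodes in an extension and the choice of their order. The logarithm appears because a label has only $k-1$ entries with which to constrain both.

Section 2 gives the definitions and the main theorem, and Section 3 reviews earlier work. Section 4 introduces threshold forms and proves the upper bound. Section 5 proves the lower bound. Section 6 realizes the hard label sets in networks and compares useful paths with Pareto sets. Section 7 concludes.

## 2. Hole Sets and Decomposable Encodings

Fix $k\ge3$, and put $d=k-1$ and $[d]=\{1,\dots,d\}$. We write $\log$ for the binary logarithm. Consider labels resident at a node $v$, and let $V$ be the finite set of the other nodes.

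A label $L$ records distinct predecessors $p_1,\dots,p_d$ of $v$, the most recent first. A short path may have fewer. Let $V(L)$ be the set of these nodes. The *depth* $\delta_L(a)$ is $j$ if $a=p_j$, and $\infty$ if $a\notin V(L)$.

Visiting $p_j$ in the $i$th step after $v$ is forbidden exactly when $i+j\le k$. We therefore index an extension backwards, as $x=(x_1,\dots,x_d)\in V^d$, where $x_r$ is visited in step $k-r$. The *self-hole set* of $L$ and the hole set of a collection $\mathcal L$ of labels are
$$H(L)=\{x\in V^d:\ \delta_L(x_r)\le r\text{ for some }r\},\qquad H(\mathcal L)=\bigcap_{L\in\mathcal L}H(L).$$
Call $x$ *elementary* if its entries are distinct. A label $L$ dominated by all members of $\mathcal L$ is discarded if every elementary $x\in H(\mathcal L)$ lies in $H(L)$. As in the bound $(k-1)!^2$, extensions are not restricted by arcs or resources.

A *decomposable encoding* is an acyclic circuit in which every gate $g$ has a scope $I(g)\subseteq[d]$ and a value $\operatorname{val}(g)\subseteq V^{I(g)}$. There are three kinds of gates:

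- A *leaf* has a scope $\{r\}$, and its value is an arbitrary subset of $V$.
- A *union gate* has two children with the same scope. It has that scope and takes the union of their values.
- A *product gate* has two children with disjoint scopes. It takes the union of their scopes and the Cartesian product of their values.

The output gate has scope $[d]$. The circuit *encodes* $H(\mathcal L)$ if its output value and $H(\mathcal L)$ contain the same elementary sequences. Its *size* is its number of gates.

This is the decomposable negation normal form of Darwiche (2001), with atoms of the form $x_r\in X$. Unequal scopes at a union can be padded with leaves of value $V$. A list of $m$ set forms thus gives an encoding of size $O(dm)$. So does a trie, layered automaton, or decision diagram with $m$ arcs that reads each index at most once on every path. Nondeterminism, sharing, arbitrary reading orders, and arcs carrying sets of nodes are all allowed.

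Let $\beta(k,n)$ be the maximum, over all $\mathcal L$ with $|V|=n$, of the smallest size of a decomposable encoding of $H(\mathcal L)$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $k\ge3$ and $n\ge3k$,*
$$(c\mu)^k\le\beta(k,n)\le(C\mu)^k,\qquad\text{where }\mu=\min\{n,\ k^2/\log k\}.$$

For $3k\le n\le k^2/\log k$, listing the sequences one by one is therefore worst-case optimal up to $2^{O(k)}$.

## 3. A Review of Related Bounds

Dominance for $k=2$ goes back to Houck et al. (1980). Hole sets were introduced by Irnich and Villeneuve (2006), and Bode and Irnich (2014) extended them to combined loop constraints. The encoding bounds in these two papers concern lists of set forms. We know of no earlier lower bound for more general encodings of hole sets, and of no encoding with a superexponential worst-case saving over $(k-1)!^2$.

Fluschnik et al. (2024) study walks in which nearby nodes have different colors. They reduce a family of labels to a representative subfamily of at most $(ek)^k$ members. That method does not compute the running-hole set and need not remove every discardable label. Their running-time lower bound assumes the Exponential Time Hypothesis, which recent manuscripts report to be false (see Ajaykrishnan et al. 2026). Theorem 1 is unconditional.

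Bova et al. (2014) prove lower bounds $2^{\Omega(m)}$ for decomposable circuits representing certain formulas in $m$ variables. We use the exchange property of certificates found there. To identify the constant in the exponent, we adapt the method of Gashkov and Sergeev (2012), which uses large sets containing no large product set. The main task here is to build such a set from labels with only $k-1$ predecessors.

Our upper bound combines two known ideas. Critical labels play the role of the critical clauses of Paturi et al. (1999). Counting by disjoint random events follows Tuza's (1987) variant of the set-pair inequality of Bollobás (1965). We have not found the resulting inequality, Theorem 2, in the literature.

## 4. Encoding Hole Sets by Threshold Forms

### 4.1. Threshold Forms and Their Intersection

A set form prescribes the step in which a node is visited. Visiting the node earlier blocks at least the same labels, so it suffices to record a deadline.

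A *threshold form* is a function $f:V\to\{0,\dots,d\}$. It represents
$$X(f)=\{x\in V^d:\text{ every }a\in\operatorname{supp}f\text{ occurs at an index }r\ge f(a)\}.$$
The form is *realizable* if $X(f)\neq\emptyset$. Equivalently, for every $r\in[d]$, at most $d-r+1$ nodes have $f(a)\ge r$. In particular, a realizable form has support of size at most $d$.

We say that $f$ *hits $L$ at $a$* if $f(a)\ge\delta_L(a)$. A *transversal* of $\mathcal L$ is a form that hits all its labels. Let $\mathcal M(\mathcal L)$ be the set of pointwise minimal transversals that are realizable.

**Lemma 1** $H(\mathcal L)=\bigcup_{f\in\mathcal M(\mathcal L)}X(f)$.

**Proof:** Let $f_x(a)$ be the largest index of $a$ in $x$, or $0$ if $a$ does not occur. Then $x\in H(\mathcal L)$ if and only if $f_x$ is a transversal. This holds if and only if $f_x\ge f$ for some minimal transversal $f$. The inequality $f_x\ge f$ says exactly that $x\in X(f)$. ∎

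The list can be updated as in Berge's (1989) procedure for hypergraph transversals.

```
Algorithm 1 (* Intersection with a self-hole set *)
1: INPUT: the current list of forms (initially the zero form), a label L.
2: FOR EACH form f in the list that does not hit L
3:    REPLACE f by the forms obtained by raising f(a) to the depth
      of a in L, one form for each predecessor a of L.
4: DELETE duplicates and forms that are not realizable.
5: OUTPUT: the pointwise minimal forms that remain.
```

Every candidate is a transversal of $\mathcal L\cup\{L\}$. Every $g\in\mathcal M(\mathcal L\cup\{L\})$ lies above some member of $\mathcal M(\mathcal L)$ and hits $L$. It therefore lies above a candidate and, being minimal, equals it. Hence the output is $\mathcal M(\mathcal L\cup\{L\})$.

The dominance test takes polynomial time per form. Join index $r$ to node $a$ when $f(a)\le r<\delta_L(a)$. Then $X(f)\setminus H(L)$ contains an elementary sequence exactly when this bipartite graph has a matching covering $[d]$ and $\operatorname{supp}f$.

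As an example, take $d$ labels with disjoint sets of $d$ predecessors. A minimal transversal selects one depth in each label. It is realizable when these depths form a parking function, so there are $k^{k-2}$ forms (Konheim and Weiss 1966). For $k=3,4,5,6$, this gives 3, 16, 125, and 1296 threshold forms in place of 4, 36, 576, and 14400 set forms.

### 4.2. Upper Bound on the Number of Threshold Forms

**Theorem 2** *Let $p=1-d^{-1/d}$. For every collection $\mathcal L$,*
$$\sum_f\Bigl(\frac p{2d}\Bigr)^{|\operatorname{supp}f|}\le1,\tag{1}$$
*where the sum runs over its minimal transversals. Consequently,*
$$|\mathcal M(\mathcal L)|\le\Bigl(\frac{3d^2}{\ln d}\Bigr)^d\le d!^2\Bigl(\frac{3e^2}{\ln d}\Bigr)^d.\tag{2}$$

**Proof:** Fix linear orders on $V$ and $\mathcal L$. Let $f$ be a minimal transversal with support $F$. A label $L$ is *critical* for $(f,a)$ if $\delta_L(a)=f(a)$ and $f$ hits $L$ only at $a$. Every $a\in F$ has a critical label, because lowering $f(a)$ by one leaves some label unhit.

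We define *pivots* $a_1,\dots,a_q$ and labels $L_1,\dots,L_q$ greedily. Let $a_i$ be the least node of $F$ outside $V(L_1)\cup\dots\cup V(L_{i-1})$, and let $L_i$ be the least critical label for $(f,a_i)$. Stop when $F$ is contained in $Z=\bigcup_iV(L_i)$. Since $a_i\in V(L_i)$, we have
$$a_1<\dots<a_q,\qquad a_j\notin V(L_i)\ \text{ for }j>i,\qquad |Z|\le qd.\tag{3}$$

Give every node an independent random mark. The mark is $0$ with probability $1-p$, a star with probability $p/2$, and each $j\in[d]$ with probability $p/(2d)$. Let $E_f$ be the event that all pivots of $f$ have stars and every other $a\in Z$ has the mark $f(a)$. Since $(1-p)^d=1/d$,
$$\Pr[E_f]\ge\Bigl(\frac p2\Bigr)^q\Bigl(\frac p{2d}\Bigr)^{|F|-q}(1-p)^{qd}=\Bigl(\frac p{2d}\Bigr)^{|F|}.$$
To prove (1), it remains to show that these events are pairwise disjoint.

Suppose that a marking lies in $E_f\cap E_{f'}$, and use primes for the objects belonging to $f'$. We show by induction that the sequences of triples $(a_i,f(a_i),L_i)$ and $(a'_i,f'(a'_i),L'_i)$ coincide. Assume that their first $i-1$ terms agree and that at least one sequence continues. By symmetry, assume that $a_i$ exists, and that $a_i\le a'_i$ if $a'_i$ exists.

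Let $b$ be any node at which $f'$ hits $L_i$. Then $b\in Z\cap F'$. Suppose that $b\ne a_i$.

- If the mark of $b$ is a number, it equals both $f(b)$ and $f'(b)$.
- If the mark is a star, then $b$ is a pivot of $f$. By (3), $b=a_j$ for some $j<i$, so $f(b)=f'(b)$ by induction.

In either case $f$ hits $L_i$ at $b$, contrary to criticality. Hence $f'$ hits $L_i$ at $a_i$ and nowhere else, and $f'(a_i)\ge f(a_i)$.

The node $a_i$ lies in $F'$ and has a star, so it is a pivot of $f'$. It is not among the first $i-1$ pivots. Thus $a'_i$ exists and $a'_i\le a_i$, which gives $a'_i=a_i$. Exchanging the roles of $f$ and $f'$ yields $f(a_i)=f'(a_i)$. It follows that $L_i$ is critical for $(f',a_i)$ and $L'_i$ is critical for $(f,a_i)$. Both were chosen least, so $L_i=L'_i$. This completes the induction.

Now $Z=Z'$. The two forms agree at the pivots, equal the marks on the rest of $Z$, and vanish outside $Z$. Hence $f=f'$, and (1) follows.

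Finally, put $u=(\ln d)/d<1/2$. Then $p=1-e^{-u}\ge u/(1+u)\ge2u/3$. Each realizable form contributes at least $(p/(2d))^d$ to (1). Together with $d!\ge(d/e)^d$, this proves (2). ∎

**Corollary 1** *Every $H(\mathcal L)$ has a decomposable encoding of size $O\bigl(d^2(6d^2/\ln d)^d\bigr)$.*

**Proof:** Fix $f\in\mathcal M(\mathcal L)$. For $T\subseteq\operatorname{supp}f$, let $Y_{r,T}$ consist of the sequences $(x_1,\dots,x_r)$ in which every $a\in T$ occurs at an index at least $f(a)$. Each $Y_{1,T}$ is a leaf, and
$$Y_{r,T}=(Y_{r-1,T}\times V)\ \cup\bigcup_{a\in T:\ f(a)\le r}\bigl(Y_{r-1,T\setminus\{a\}}\times\{a\}\bigr).$$
This computes $X(f)=Y_{d,\operatorname{supp}f}$ with $O(d^22^d)$ gates. Apply Lemma 1 and (2). ∎

## 5. Lower Bound on the Size of Decomposable Encodings

**Theorem 3** *Let $\ell\in\{1,\dots,d-1\}$, let $N=\lceil d/\ell\rceil$, and suppose that $|V|\ge2d+d^2/(8\ell)$. There is a collection $\mathcal L$ of at most $d^{4\ell+2}$ labels, each with $d$ predecessors, such that every decomposable encoding of $H(\mathcal L)$ has size at least*
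$$\frac{d!^2}{8\,(128\ell)^d\,d^{23N}}.\tag{4}$$

The proof occupies Sections 5.1–5.3. We first construct a large family of extensions on which a single label can exclude any one local pattern. We then exclude patterns at random and show that each gate can account for only a few survivors.

### 5.1. Labels That Exclude One Pattern

Choose disjoint *groups* $G_1,\dots,G_d\subseteq V$ with $|G_i|=\lceil i/(8\ell)\rceil$. They contain at most $d+d^2/(8\ell)$ nodes, so $d$ further nodes are available as fillers.

Let $\Omega$ consist of the sequences $x\in V^d$ that contain exactly one node of each group, with the node from $G_i$ at an index at least $i/2$. Denote this node by $a_i(x)$ and its index by $r_i(x)$. All members of $\Omega$ are elementary. If the indices are assigned in the order $i=d,\dots,1$, then group $i$ has $\lfloor i/2\rfloor+1\ge i/2$ choices. Therefore
$$|\Omega|\ge\prod_{i=1}^d\frac i2\cdot\frac i{8\ell}=\frac{d!^2}{(16\ell)^d}.$$

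Partition the group numbers $1,\dots,d$ into $N\ge2$ *blocks* of size at most $\ell$. For each block $B$, the sum $\sum_{i\in B}r_i(x)$ lies in $\{0,\dots,d^2-1\}$. Let $\Omega^*$ be a largest subset of $\Omega$ on which every block sum is constant. Then
$$|\Omega^*|\ge\frac{d!^2}{(16\ell)^d\,d^{2N}}.\tag{5}$$

An *assignment* on a set $W$ of group numbers gives each $i\in W$ a pair in $G_i\times[d]$. If $W$ is the union of two distinct blocks and $x\in\Omega^*$, we call the assignment
$$\pi_W(x)=(a_i(x),r_i(x))_{i\in W}$$
a *pattern*. There are at most $d^{4\ell}$ patterns for each $W$, and at most $d^{4\ell+2}$ in total.

**Lemma 2** *For every pattern $\pi=\pi_W(x)$ there is a label $L_\pi$ with $d$ predecessors such that, for all $y\in\Omega^*$,*
$$y\notin H(L_\pi)\iff\pi_W(y)=\pi.$$

**Proof:** For each $i\in W$ with $r_i(x)<d$, put $a_i(x)$ at depth $r_i(x)+1$. These depths are distinct. Next, for $i\in W$ in increasing order, put the nodes of $G_i\setminus\{a_i(x)\}$ at the smallest free depths.

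If $G_i\setminus\{a_i(x)\}$ is nonempty, then $i>8\ell$. The number of depths occupied after processing this group is then at most
$$2\ell+2\ell\cdot\frac i{8\ell}<\frac i2.$$
Thus all these nodes fit and receive depths below $i/2$. Put fillers at the remaining depths.

Let $y\in\Omega^*$. If $a_i(y)\ne a_i(x)$ for some $i\in W$, then $a_i(y)$ has depth less than $i/2\le r_i(y)$, so $y\in H(L_\pi)$. Hence $y\notin H(L_\pi)$ exactly when
$$a_i(y)=a_i(x)\quad\text{and}\quad r_i(y)\le r_i(x)\qquad\text{for all }i\in W.$$
The block sums of $x$ and $y$ agree, so these inequalities can hold only as equalities. ∎

### 5.2. Choice of the Labels

Put $t=d^5$. Split a union $W$ of two blocks into two parts, and choose $t$ distinct assignments on each part. If all $t^2$ combinations are patterns, call the set of these patterns a *grid*.

**Lemma 3** *One can forbid a set of patterns so that every grid contains a forbidden pattern and at least $|\Omega^*|/4$ members of $\Omega^*$ have no forbidden pattern.*

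**Proof:** Forbid each pattern independently with probability $d^{-2}$. A member of $\Omega^*$ has $\binom N2\le d^2/2$ patterns, so it survives with probability at least $1/2$. By Markov's inequality, at least a quarter of $\Omega^*$ survives with probability at least $1/3$.

There are at most $d^2\cdot4^\ell\cdot d^{4\ell t}\le d^{5\ell t}$ grids. The probability that some grid has no forbidden pattern is at most
$$d^{5\ell t}e^{-t^2/d^2}=e^{t(5\ell\ln d-d^3)}\le e^{-t}<\tfrac13.$$
Here we used $5(d-1)\ln d+1\le d^3$ for $d\ge2$. Some outcome therefore has both properties. ∎

Fix such a choice, and let $\mathcal L$ consist of the labels $L_\pi$ of the forbidden patterns. By Lemma 2, the set of survivors is
$$S=\Omega^*\cap H(\mathcal L),\qquad |S|\ge|\Omega^*|/4.\tag{6}$$

### 5.3. Counting the Gates

Consider an encoding of $H(\mathcal L)$ with $\gamma$ gates. For each $x\in S$, fix a *certificate* $T(x)$ as follows. Start at the output. Follow both children of a product gate, and follow one child of a union gate whose value contains the corresponding restriction of $x$.

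Suppose that $g$ lies in both $T(x)$ and $T(y)$. Let $z$ agree with $x$ on $I(g)$ and with $y$ elsewhere. Then $z$ belongs to the output value. To see this, ascend from $g$ along $T(y)$. At each product gate, the other child has a scope disjoint from $I(g)$, on which $z$ agrees with $y$.

The sequence $z$ need not lie in $\Omega^*$, so we refine the exchange. The *type* of $x$ at $g$ consists of the set $\Gamma=\{i:r_i(x)\in I(g)\}$ and the sums $\sum_{i\in B\cap\Gamma}r_i(x)$ for all blocks $B$. There are at most $2^dd^{2N}$ types at each gate. If $x$ and $y$ have the same type at $g$, then $z$ uses each group once, at a permitted index, and has the required block sums. Thus $z\in\Omega^*$. In particular, $z$ is elementary, and so $z\in S$.

For a gate $g$ and a type $\tau$, consider all $x\in S$ that have $g\in T(x)$ and type $\tau$ at $g$. Let $\operatorname{In}(g,\tau)$ be the set of their restrictions to $I(g)$, called *inner parts*. Let $\operatorname{Out}(g,\tau)$ be the set of their restrictions to $[d]\setminus I(g)$, called *outer parts*. We have shown that
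$$\operatorname{In}(g,\tau)\times\operatorname{Out}(g,\tau)\subseteq S.\tag{7}$$

**Lemma 4** *At least one of $\operatorname{In}(g,\tau)$ and $\operatorname{Out}(g,\tau)$ has at most $t^N$ elements.*

**Proof:** Inner parts correspond to assignments on $\Gamma$, and outer parts to assignments on its complement. Suppose that both sets have more than $t^N$ elements. Then, for some block $B$, the inner parts have at least $t$ different restrictions to $B\cap\Gamma$. Likewise, for some block $B'$, the outer parts have at least $t$ different restrictions to $B'\setminus\Gamma$.

Choose a union $W$ of two distinct blocks that contains $B\cup B'$. We obtain $t$ assignments on $W\cap\Gamma$ and $t$ assignments on $W\setminus\Gamma$. By (7), every combination is a pattern of a member of $S$. This is a grid without a forbidden pattern, a contradiction. ∎

**Proof of Theorem 3:** Call $g\in T(x)$ *light for $x$* if $|\operatorname{In}(g,\tau)|\le t^N$, where $\tau$ is the type of $x$ at $g$. Otherwise call it *heavy for $x$*. Leaves are light, because their type fixes a group and a group has at most $d$ nodes.

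Put $R=2^dd^{2N}t^N=2^dd^{7N}$. At any gate, the sequences for which it is light have at most $R$ different inner parts in total. By Lemma 4, the sequences for which it is heavy have at most $R$ different outer parts.

The output is therefore light for at most $R$ members of $S$. For any other $x$, descend through heavy gates of $T(x)$ to a heavy gate $g$ whose children in $T(x)$ are all light. Charge $x$ to $g$. The sequence $x$ is determined by its outer part at $g$ and its inner parts at these children. A product gate is thus charged at most $R^3$ times, and a union gate at most $2R^2\le R^3$ times. Hence
$$|S|\le R+\gamma R^3\le2\gamma R^3.$$
Substituting (5) and (6) gives (4). ∎

### 5.4. Matching the Two Bounds

**Proof of Theorem 1:** Listing all sequences of a hole set takes $O(dn^d)$ gates. Together with Corollary 1, this gives the upper bound.

For the lower bound, take $\ell=\max\{\lceil\log d\rceil,\lceil d^2/n\rceil\}$. Since $n\ge3d$, we have $\ell\le d-1$ and $2d+d^2/(8\ell)\le n$. Moreover, $d^N\le d\,2^d\le4^d$. By (4),
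$$\beta(k,n)\ge2^{-O(d)}(d^2/\ell)^d.$$
Now $d^2/\ell\ge\frac12\min\{n,d^2/\log d\}=\Omega(\mu)$. Since $\mu\le k^2$, replacing the exponent $d$ by $k$ changes only the constant. ∎

The hard collections above have $k^{O(\log k)}$ labels when $n\ge k^2$. Polynomially many labels already force almost the full exponent.

**Corollary 2** *For every $\varepsilon>0$ and all sufficiently large $k$, there are $k^{O(1+1/\varepsilon)}$ labels on $O(k^2)$ nodes whose hole set has no decomposable encoding smaller than $(k-1)!^{2-\varepsilon}$.*

**Proof:** Take the constant $\ell=\lceil24/\varepsilon\rceil$ in Theorem 3. The denominator of (4) is $d!^{\,23/\ell+o(1)}$. ∎

## 6. Extensions

### 6.1. Realizing the Labels in a Network

The collections of Theorem 3 occur in networks with two resources, time and cost. For each $L\in\mathcal L$, create a node $s_L$ and the path $(s,s_L,p_d,\dots,p_1,v)$, where $s$ is the source. These paths may share nodes and arcs.

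Number the arcs not leaving $s$ by $j=1,\dots,J$. Put $D=(k+1)^{J+1}$, and give arc $j$ the time $D+(k+1)^j$. Give $(s,s_L)$ the positive time that makes the path of $L$ last exactly $M=(k+1)D$. Let every cost be minus the time, and let the resource windows be nonbinding up to time $M+1$.

The $k$ arcs following $s_L$ on the path of $L$ have total time strictly between $kD$ and $(k+1)D$. Any path from $s_L$ to $v$ of the same duration must also have $k$ arcs. Comparing digits in base $k+1$ shows that it has the same arcs, and so is the same path.

Finally, add an arc $(s,v)$ with time $M+1$ and cost $-M$. All other times are multiples of $k+1$, so the paths dominating this one-arc path are exactly those of duration $M$. Their self-hole sets intersect in $H(\mathcal L)$. Theorem 3 still applies, since its construction is unaffected by additional nodes.

### 6.2. Useful Paths and Pareto Sets

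Let $PO(v)$ be the set of Pareto-optimal resource vectors of feasible paths from $s$ to $v$. A feasible path is *useful* if the cycle constraints allow it some extension that they allow to no dominating path. Ties between equal resource vectors are broken by a fixed order. Let $U(v)$ be the set of useful paths at $v$.

Irnich and Villeneuve (2006) prove that at most $\alpha(k)$ useful paths at a node share a resource vector, where $\alpha(k)$ depends only on $k$. At the end of their Section 3, they describe this as a factor $\alpha(k)$ relative to $|PO(v)|$. Their bound cannot be strengthened in that way.

The example below adds backward arcs to a chain of binary choices, as used by Hansen (1980). Bökler et al. (2017) prove a related hardness result when only the Pareto set of one target is required. Here the Pareto sets of *all* nodes are small.

**Theorem 4** *Fix $k\ge3$ and consider two resources.*

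*(a) For every $m\ge2$, there is a network with $3m+2$ nodes in which some node has at least $2^{m-1}$ useful paths. All its Pareto sets are singletons, both with and without $k$-cycle elimination.*

*(b) Computing all Pareto sets of the SPPRC-$k$-cyc with binary-encoded data is NP-hard, even on instances in which each has at most two elements and all feasible paths are elementary.*

**Proof:** Let $w_1,\dots,w_m$ be positive integers with sum $w$. Take nodes $s,v_0,\dots,v_m$ and $u_i,u'_i$ for $i\in[m]$. Use nonbinding windows and the following arcs.

| Arc | (time, cost) |
|---|---|
| $(s,v_0)$ | $(m+2,\,0)$ |
| $(v_{i-1},u_i)$ | $(1+w_i,\,0)$ |
| $(v_{i-1},u'_i)$ | $(1,\,w_i)$ |
| $(s,v_m),\ (u_i,v_i),\ (u'_i,v_i),\ (v_i,v_{i-1})$ | $(1,\,0)$ |

A path starting with $(s,v_0)$ cannot use a backward arc $(v_i,v_{i-1})$, since this would close a cycle of length 3. A path starting with $(s,v_m)$ moves backwards and may finish at some $u_i$ or $u'_i$. It cannot continue from there, for the same reason. All $k$-cycle-free paths are therefore elementary.

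(a) The backward path reaches $v_i$ with vector $(m+1-i,0)$. This dominates every path to $v_i$, including those with cycles. Each of $u_i,u'_i$ has a single incoming arc, which the backward path can take. Hence all Pareto sets are singletons.

For $w_i=2^i$, the $2^{m-1}$ forward paths to $v_{m-1}$ have distinct times and the same sum of time and cost. They are pairwise incomparable. Each admits the extension $(u_m,v_m)$, which is closed to its only dominating path $(s,v_m,v_{m-1})$. All of them are useful.

(b) Consider a SUBSET SUM instance with items $w_i$ and target $b\le w$. Change the cost of $(s,v_m)$ to $w-b+1$ and the cost of $(v_m,v_{m-1})$ to $-(w-b+1)$. Impose the deadline $3m+2+b$ at $v_m$. The Pareto sets at all other nodes remain singletons.

If the nodes $u_i$ on a forward path have total weight $y$, the path reaches $v_m$ with vector $(3m+2+y,\,w-y)$. It is feasible exactly when $y\le b$. It escapes domination by $(s,v_m)$ exactly when $y\ge b$. Thus $|PO(v_m)|=2$ if the instance has a solution, and $|PO(v_m)|=1$ otherwise. ∎

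The restriction to $k\ge3$ is necessary for exponential growth along paths of polynomial length.

**Theorem 5** *Let $k=2$, with any number of resources. If the network has $n$ nodes and every feasible path has at most $\lambda$ arcs, then*
$$\sum_v|U(v)|\le(\lambda+1)\,n\sum_v|PO(v)|,$$
*where the Pareto sets are those of the SPPRC-2-cyc.*

**Proof:** For each node $v$ and each resource vector $T$ attainable there, fix a Pareto-optimal path to $v$ with vector at most $T$. Let $\varphi(v,T)$ be the predecessor of $v$ on that path, or $\bot$ for the trivial path.

Paths with the same last arc have the same 2-cycle-free extensions. Nontrivial useful paths therefore give distinct pairs (last arc, resource vector), and in each pair the vector is minimal for that arc. We count such pairs.

Realize a pair by a feasible path $(v_0,\dots,v_q)$ with prefix vectors $T_0,\dots,T_q$. Let $i$ be the last index with $T_i\in PO(v_i)$, and choose the path so that $q-i$ is smallest. We claim that
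$$v_{j+1}=\varphi(v_j,T_j)\qquad\text{for }i<j<q.$$
Otherwise, replace the prefix ending at position $j$ by the path fixed for $(v_j,T_j)$. This creates no 2-cycle, preserves the last arc, and increases no resource from that position on. By minimality of the vector, the new path realizes the same pair. It has fewer arcs after its last Pareto-optimal prefix, a contradiction.

If $i<q$, the pair is thus determined by $(v_i,T_i)$, the node $v_{i+1}$, and the number $q-i$. If $i=q$, it is determined by $(v_q,T_q)$ and $v_{q-1}$. Each Pareto vector accounts for at most $(\lambda+1)(n-1)$ pairs. Adding the trivial path proves the bound. ∎

## 7. Conclusions

The bound $(k-1)!^2$ for running-hole sets can be reduced by a factor $\Theta(\log k)^k$, and no decomposable encoding does better in the worst case. Threshold forms attain this saving and support both intersection and the dominance test. For $k\ge3$, the bound on useful labels per resource vector cannot be replaced by a bound per Pareto-optimal vector.

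The encoding bounds are asymptotic. Their constants have not been optimized, and we have not tested threshold forms for the small values of $k$ used in practice. The encoding lower bound also does not bound the running time of arbitrary dominance procedures. It does show that any procedure with worst-case cost $(k-1)!^{2-\varepsilon}$, up to a polynomial in the number of labels, must avoid building the running-hole set in decomposable form.

## References

Ajaykrishnan, E S, D. Lokshtanov, S. Saurabh, J. Xue. 2026. After ETH: subexponential parameterized algorithms for undirected paths and cycles. arXiv:2612.13406.

Berge, C. 1989. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, Amsterdam.

Bode, C., S. Irnich. 2014. The shortest-path problem with resource constraints with $(k,2)$-loop elimination and its application to the capacitated arc-routing problem. *European Journal of Operational Research* **238** 415–426.

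Bökler, F., M. Ehrgott, C. Morris, P. Mutzel. 2017. Output-sensitive complexity of multiobjective combinatorial optimization. *Journal of Multi-Criteria Decision Analysis* **24** 25–36.

Bollobás, B. 1965. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* **16** 447–452.

Bova, S., F. Capelli, S. Mengel, F. Slivovsky. 2014. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.

Darwiche, A. 2001. Decomposable negation normal form. *Journal of the ACM* **48** 608–647.

Fluschnik, T., L. Kellerhals, M. Renken. 2024. Locally rainbow paths. arXiv:2402.12905.

Gashkov, S.B., I.S. Sergeev. 2012. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* **203** 1411–1447.

Hansen, P. 1980. Bicriterion path problems. G. Fandel, T. Gal, eds. *Multiple Criteria Decision Making Theory and Application*. Springer, Berlin. 109–127.

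Houck, D.J., J.C. Picard, M. Queyranne, R.R. Vemuganti. 1980. The travelling salesman problem as a constrained shortest path problem: theory and computational experience. *Opsearch* **17** 93–109.

Irnich, S., D. Villeneuve. 2006. The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$. *INFORMS Journal on Computing* **18** 391–406.

Konheim, A.G., B. Weiss. 1966. An occupancy discipline and applications. *SIAM Journal on Applied Mathematics* **14** 1266–1274.

Paturi, R., P. Pudlák, F. Zane. 1999. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, Article 11.

Tuza, Z. 1987. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics* **3** 75–80.
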